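# Computational limits of efficient estimation of intervention effects on time-to-event outcomes under bounded sectional variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the sectional variation norm of the nuisance parameters permits efficient estimation of intervention-specific risks from right-censored data with any fixed number $d$ of covariates. The highly adaptive lasso behind this result has a basis that grows exponentially with $d$. We ask how many covariates can be handled by any estimator whose running time is polynomial in the sample size $n$, when the variation and positivity bounds are fixed and known.

For $d=O(\log n)$ and an arbitrary covariate distribution, we construct an efficient estimator that runs in polynomial time. It is based on a lasso over the boxes of a range tree. Given more time, it remains efficient for $d=o(\log^2 n/\log\log n)$.

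Conversely, let $d/\log n\to\infty$. A statistical query algorithm with inverse polynomial tolerance then needs exponentially many queries in $d$ to attain any rate $n^{-\gamma}$, even in a randomized trial with independent covariates and exponential event times. Under a hardness assumption for noisy parities, no polynomial-time algorithm of any kind attains such a rate. Under that assumption, efficient estimation in polynomial time is therefore possible exactly when $d=O(\log n)$. For independent binary covariates we also determine the trade-off between queries and accuracy, up to constants in the exponents.

**Keywords:** highly adaptive lasso, survival analysis, efficient estimation, sectional variation norm, statistical queries, computational complexity

## 1 Introduction

Efficient estimation of treatment effects from censored data requires estimators of the event hazard, the censoring hazard and the treatment distribution. Rytgaard, Eriksson and van der Laan (2021) develop targeted maximum likelihood estimation in continuous time under a weak condition on these functions, namely bounded sectional variation norm. Under this condition the highly adaptive lasso converges faster than $n^{-1/4}$ in every fixed dimension (van der Laan, 2017; Bibaut and van der Laan, 2019), which makes the second-order remainder negligible.

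The dimension reappears in the computation. The Poisson regression of Rytgaard et al. has a term for each subset of the covariates and each cell of a grid, and their theory asks for a mesh finer than $n^{-1/2}$. Exact least squares over the variation ball uses of the order of $n^d$ basis functions (Fang et al., 2021). The rate of the usual reduction to about $n2^d$ functions has been established under an additional absolute continuity condition (Munch et al., 2024). Cheaper methods have been sought through ridge penalties (Schuler et al., 2024), principal components (García Meixide et al., 2026) and screening of knots (Weng and Qiu, 2026), and rates are known for interactions of bounded order (Ki and Guntuboyina, 2026). This leaves open whether some other estimator can retain efficiency over the whole model without the exponential cost.

We show that the boundary lies at $d$ of order $\log n$. Up to that order, we give an efficient estimator that runs in polynomial time, with no assumption on the covariate distribution. Existing rate bounds do not cover this range, even for the exact highly adaptive lasso: the bound $n^{-1/3}(\log n)^{2(d-1)/3}$ exceeds one when $d$ is of order $\log n$. Our construction has two ingredients. Range trees from computational geometry (Bentley, 1980; Monier, 1980; Chan, 2008) supply a small basis. An inequality for triangular truncation of matrices supplies a rate with explicit dependence on $d$.

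Beyond that order, the loss is much greater than a loss of efficiency. In the statistical query model of Kearns (1998), every polynomial rate of convergence costs exponentially many queries in $d$. A reduction from noisy parities gives a conditional impossibility result for all polynomial-time algorithms. Thus, for
$$\log n\ll d\ll \log^2 n/\log\log n,$$
an efficient estimator exists, while under the parity assumption no polynomial-time estimator converges even at rate $n^{-0.01}$.

Several hardness results are related to ours. Exact optimization over orthants is hard in the worst case (Giannopoulos et al., 2012), but this does not constrain estimators that avoid that optimization. Feldman (2012) proves a quasi-polynomial query lower bound for agnostic learning of monotone conjunctions, through their correlation with parities. Daniely (2016) encodes parity constraints by blocks of indicator variables. We build on these ideas, but our lower bounds concern a single real parameter in a correctly specified model, and the query bound is exponential in $d$.

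## 2 Setting and notation

We observe $n$ independent copies of $O=(L,A,\tilde T,\Delta)\sim P$. Here $L\in[0,1]^d$ is a covariate vector and $A\in\{0,1\}$ is a treatment. For an event time $T$ and a censoring time $T^c$, we have $\tilde T=\min(T,T^c)$ and $\Delta=1\{T\le T^c\}$. The time horizon is scaled to one.

Write $Z=(A,L)$ and $N(t)=1\{\tilde T\le t,\Delta=1\}$. Let $\lambda,\lambda^c$ be the conditional hazards of $T,T^c$ given $Z$, let $S,S^c$ be the corresponding survival functions, and let $\pi(a\mid L)=P(A=a\mid L)$. The empirical distribution is $\mathbb P_n$.

For $u\in[0,1]^p$, let $\phi_u(x)=1\{x\ge u\}$, with the inequality read coordinatewise. A càdlàg function of finite sectional variation has the form
$$f=\int\phi_u\,df(u)$$
for a signed measure $df$, and its norm $\|f\|_v$ is the total variation of that measure (Munch et al., 2024, Proposition 3). Since a product of two functions $\phi_u$ is again such a function,
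$$\|f\|_\infty\le\|f\|_v,\qquad \|fg\|_v\le\|f\|_v\|g\|_v. \tag{1}$$
We identify a binary coordinate $x_i$ with $1\{x_i\ge1\}$.

**Assumption 1 (The model $\mathcal M_d$).** The times $T$ and $T^c$ are independent given $Z$. For known constants $M\ge2$ and $0<\eta\le1/2$, the functions $\lambda$ and $\lambda^c$, on the time interval $[0,1]$, and the function $\pi(1\mid\cdot)$ have versions with sectional variation norm at most $M$. Moreover, $\eta\le\pi\le1-\eta$.

The distribution of $L$ is unrestricted. The dimension $d$ may depend on $n$, whereas $M$ and $\eta$ do not. By (1), $\|e^f\|_v\le e^{\|f\|_v}$, so the assumption covers the log-hazard parametrization of Rytgaard et al. (2021).

An *operation* is an arithmetic operation, a comparison, an exponential or logarithm, a uniform random draw, or an evaluation of the intervention $\pi^*$ introduced below. The letter $C$ denotes constants that depend at most on $M$ and $\eta$.

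## 3 Target of estimation

For a given stochastic intervention $\pi^*$, the target is the intervention-specific risk
$$\Psi(P)=1-E_P\sum_{a=0,1}S(1\mid a,L)\,\pi^*(a\mid L).$$
With $\theta=(\lambda,\lambda^c,\pi)$, define
$$
\begin{aligned}
U(O;\theta)={}&\int_0^1\frac{\pi^*(A\mid L)\,1\{\tilde T\ge t\}}{\pi(A\mid L)\,S^c(t\mid Z)}\,\frac{S(1\mid Z)}{S(t\mid Z)}\,\{N(dt)-\lambda(t\mid Z)\,dt\}\\
&+1-\sum_{a}S(1\mid a,L)\,\pi^*(a\mid L).
\end{aligned}
$$
The efficient influence function is $D^*(P)=U(\cdot\,;\theta)-\Psi(P)$. We call an estimator $\hat\psi_n$ *efficient* if
$$\sqrt n\,\{\hat\psi_n-\Psi(P)-\mathbb P_nD^*(P)\}\to0$$
in probability, uniformly over $P\in\mathcal M_d$.

## 4 Efficient estimation

We use a cross-fitted one-step estimator, as in Westling et al. (2024), because it has a closed form. Split the sample into two halves. On each half, construct the nuisance estimators of Section 5. Let $\hat\psi_n$ be the average of the $n$ values $U(O_i;\hat\theta)$, where $\hat\theta$ is fitted on the half that does not contain $O_i$.

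**Theorem 1.** *Let $K=\max\{2,(d+2)/\log n\}$. There are absolute constants $c_0,C_0>0$ such that, for all $n\ge n_0(M,\eta)$ and all $d\ge1$, the estimator $\hat\psi_n$ uses at most $n^{C_0K^2\log K}$ operations and*
$$\sup_{P\in\mathcal M_d}E_P\,\sqrt n\,\big|\hat\psi_n-\Psi(P)-\mathbb P_nD^*(P)\big|\le C\sqrt{d\log n}\;n^{-c_0/K}. \tag{2}$$
*In particular:*

1. *if $d=O(\log n)$, the estimator is efficient and runs in polynomial time;*
2. *if $d=o(\log^2n/\log\log n)$, the estimator is efficient;*
3. *for every $d$, its mean absolute error is at most $C\sqrt{d\log n/n}$.*

The proof is in Appendix C. Parts 2 and 3 show that the obstruction in Section 6 is computational, since the data contain enough information.

## 5 Initial estimation

### 5.1 A basis from a range tree

Fix $n$ points in $[0,1]^p$, with ties allowed, and an integer $R\ge2$.

**Definition 1 (Range tree basis).** A node is a pair $(B,i)$ of a box and a coordinate index. The root is $([0,1]^p,1)$. A node with $i=p+1$ is a leaf.

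Suppose that $i\le p$ and that $B$ contains $n_B$ of the points. Order their $i$th coordinates, and let $c_1<\dots<c_r$ be the distinct values at the ranks $\lceil ln_B/R\rceil$, $l=1,\dots,R$. For $l=1,\dots,r$, the node has

- an *advancing child* $(B\cap\{x_i\ge c_l\},\,i+1)$;
- a *slab child* $(B\cap\{c_l'\le x_i<c_l\},\,i)$.

Here $c_l'$ is the smallest $i$th coordinate of a point of $B$ that exceeds $c_{l-1}$, and $c_1'$ is the smallest of all. Children that contain no points are discarded. The basis $\mathcal D$ consists of the indicators of the boxes at the leaves.

**Lemma 1.** *Let $m=\lfloor\log n/\log R\rfloor$. The tree has at most $2(2R)^{m+p}$ nodes, and each member of $\mathcal D$ has sectional variation norm at most $2^m$. On the given points, every $\phi_u$ is a sum of at most $\binom{m+p}{p}$ members of $\mathcal D$.*

The quantiles are recomputed within each box. This is why the count in Lemma 1 holds however the coordinates depend on each other.

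### 5.2 The range tree lasso

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed in $[0,1]^p\times[0,1]$. Suppose that the regression function $f_0$ satisfies $\|f_0\|_v\le M$. Build $\mathcal D$ from $X_1,\dots,X_n$.

**Definition 2 (Range tree lasso).** The estimator is $\hat f=\sum_{b\in\mathcal D}\hat\beta_b\,b$, where $\hat\beta$ minimizes, to within $1/n$,
$$\mathbb P_n\Big\{Y-\sum_{b\in\mathcal D}\beta_b\,b(X)\Big\}^2\quad\text{subject to}\quad\|\beta\|_1\le M\binom{m+p}{p}.$$

By Lemma 1, every function in the variation ball of radius $M$ agrees on the sample with a feasible function. Also,
$$\|\hat f\|_v\le W:=M\,2^m\binom{m+p}{p}. \tag{3}$$
For $R>n$ we have $m=0$, and the method is the exact highly adaptive lasso. A smaller $R$ gives a smaller basis at the price of a larger $W$.

**Proposition 1.** *The following statements hold uniformly over the distribution of $X$.*

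1. *There are absolute constants $c_1,C_1>0$ such that, if $n\ge3$, $K\ge2$, $p\le K\log n$ and $R=\lceil K^{C_1K}\rceil$, then*
$$E\|\hat f-f_0\|_{L_2(P_X)}^2\le C\sqrt{p\log n}\;n^{-1/2-c_1/K}.$$
*The estimator can be computed in $Cn^{O(K^2\log K)}$ operations.*

2. *For every $\epsilon>0$ there is a fixed $R$ such that, if $p=o(\log n)$, the basis has $O(n^{1+\epsilon})$ members and the mean squared error is $O(n^{-2/3+\epsilon})$.*

Part 2 shows that in fixed dimension a basis of nearly linear size gives nearly the usual rate $n^{-1/3}$ over the whole variation ball.

### 5.3 Estimation of the hazards and the treatment distribution

We turn hazard estimation into regression by case-base sampling (Hanley and Miettinen, 2009). Each subject is treated independently, as follows.

- With probability $1/(1+2M)$, retain the subject if $N(1)=1$, and record $X=(\tilde T,Z)$ and $Y=1$.
- Otherwise, draw $V$ uniformly on $[0,1]$, retain the subject if $\tilde T\ge V$, and record $X=(V,Z)$ and $Y=0$.

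The retained $X$ has subdensity $SS^c(\lambda+2M)/(1+2M)$ with respect to $dt\otimes P_Z$. This is at least $e^{-2M}/2$. The regression function is
$$f_0=\frac{\lambda}{\lambda+2M}\in[0,1/3],$$
and its geometric series expansion gives $\|f_0\|_v\le1$ by (1).

We fit the range tree lasso with the choice of $R$ in Proposition 1(1), using $2K$ in place of $K$. We truncate the fit to $[0,1/3]$ and set $\hat\lambda=2M\hat f/(1-\hat f)$. If fewer than $\sqrt n$ subjects are retained, we set $\hat\lambda=0$. The censoring hazard is estimated in the same way. For $\hat\pi$, we regress $A$ on $L$ and truncate to $[\eta,1-\eta]$.

## 6 Limits on computation

### 6.1 Statistical query algorithms

**Definition 3 (Query algorithm).** A query with tolerance $\varepsilon$ is a function $h$ of one observation with $|h|\le1$. Its answer is an arbitrary number within $\varepsilon$ of $E_Ph(O)$. A query algorithm learns about $P$ only through such answers. It may be randomized, choose its queries adaptively, and carry out unlimited computation between them.

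The definition describes procedures that use the data through averages, such as gradients, Gram matrices or splitting criteria, and that tolerate small errors in those averages. A sample of size $n$ corresponds to a tolerance of about $n^{-1/2}$. We allow any inverse polynomial tolerance.

Let $\mathcal M_d^{\mathrm{ind}}\subset\mathcal M_d$ be the submodel with independent binary covariates. Let $\operatorname{Err}(q,\varepsilon)$ be the infimum of the errors in estimating $\Psi$ that an algorithm with at most $q$ queries can guarantee with probability $2/3$, for all $P\in\mathcal M_d^{\mathrm{ind}}$ and all valid answers.

**Theorem 2.** *Suppose that $1\le\log(1/\varepsilon)\le k\le d/600$. Then*
$$\operatorname{Err}(e^{k},\varepsilon)\ge\frac1{576}\,\varepsilon^{\,9/\log\{d/(200k)\}}, \tag{4}$$
$$\operatorname{Err}(e^{14k},\varepsilon)\le C\,\varepsilon^{\,1/\{36\log(d/k)\}}. \tag{5}$$
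*The lower bound already holds when the covariate distribution is known, $\pi\equiv1/2$, and both hazards are constant in time. The upper bound is attained by a lasso whose interactions involve at most $2k/\log(d/k)$ covariates.*

Take $\varepsilon=n^{-a}$ with $a>0$ fixed, and let $d/\log n\to\infty$. Choosing $k$ proportional to $\log n$ in (4) shows that polynomially many queries leave an error of at least $n^{-o(1)}$. Choosing $k=cd$, with $c=c(a,\gamma)>0$ small enough, shows that the rate $n^{-\gamma}$ requires more than $e^{cd}$ queries. Together, (4) and (5) say that limiting the interaction order is an optimal way to save queries in this submodel, up to the constants in the exponents.

**Remark 1 (Scope of the lower bound).** The proof applies to uniform covariates by thresholding them. It applies to the average treatment effect by multiplying the perturbation of the hazards by $A$. The log-hazards in the proof have variation norm at most $\log2$. Finally, an $L_2$ estimate of $\lambda$ yields an estimate of $\Psi$ with one further query, so polynomial rates for the hazard itself are also excluded.

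### 6.2 Arbitrary algorithms

In the *noisy parity problem* with dimension $\ell$ and bias $\beta$, one observes independent pairs $(\xi,y)$, with $\xi$ uniform on $\{-1,1\}^\ell$ and $y\in\{-1,1\}$. The task is to distinguish, with both error probabilities at most $1/3$, between
$$E(y\mid\xi)=0\qquad\text{and}\qquad E(y\mid\xi)=\beta\prod_{i\in I}\xi_i\ \text{ for an unknown }I\ne\emptyset.$$

**Assumption 2 (Hardness of noisy parities).** For every $a<\infty$ there is an integer $b$ with the following property. No algorithm using at most $3^{aj}$ samples and operations solves the problem with $\ell=bj$ and $\beta=3^{-j}/2$ for infinitely many $j$, even if it is given $O(j)$ bits that depend only on $j$.

The assumption says that time polynomial in $1/\beta$ can handle only dimensions of order $\log(1/\beta)$. It is an unproved high-noise version of the usual hardness assumption for this problem. It is consistent with the algorithms known to us, including that of Blum, Kalai and Wasserman (2003).

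**Theorem 3.** *Under Assumption 2, the following are equivalent for any sequence $d=d_n\le n$.*

1. *$d=O(\log n)$.*
2. *There is an efficient estimator that runs in time polynomial in $n$.*
3. *For some $\gamma>0$, there is a polynomial-time estimator with $P(|\hat\psi_n-\Psi(P)|\le n^{-\gamma})\ge2/3$ for all $P\in\mathcal M_d$ and all large $n$.*

Only the implication from 3 to 1 uses Assumption 2. Theorems 2 and 3 are proved in Appendices D and E.

## 7 Concluding remarks

Bounded sectional variation controls statistical error in dimensions where it no longer controls computation. In the senses of Theorems 2 and 3, a method that scales to many more than $\log n$ covariates needs an additional assumption to guarantee any polynomial rate. An assumption on the order of the interactions is one such choice.

Our results concern orders of growth. We have not optimized the constants or studied the range tree lasso numerically, and in practice $R$ and the $L_1$ bound could be selected by cross-validation. We do not claim that the range in Theorem 1(2) is the statistical limit. The matching bound (5) is proved only for independent binary covariates, and the exact trade-off for general covariate distributions remains open.

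## Appendix A

### Proof of Lemma 1

The counting argument is the classical one for range trees (Monier, 1980; Chan, 2008).

A slab child contains only points whose $i$th coordinate lies strictly between two consecutive cut points, or below the first. It therefore has at most $n_B/R$ points. Hence a path from the root has at most $m$ slab steps and at most $p$ advancing steps. Each node has at most $2R$ children, which bounds the size of the tree.

An advancing step multiplies the indicator of the box by a function of variation norm one. A slab step multiplies it by a function of norm two. The bound $2^m$ follows from (1).

Fix $u$, and attach to each node $(B,i)$ the function
$$1_B(x)\prod_{l\ge i}1\{x_l\ge u_l\}.$$
At the root this is $\phi_u$, and at a leaf it is a member of $\mathcal D$. If $u_i>c_r$, it vanishes on the given points. Otherwise, let $l$ be the first index with $u_i\le c_l$. On the given points, the function is then the sum of those attached to the $l$th advancing child and the $l$th slab child.

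Repeat this splitting from the root. Each leaf reached is determined by the numbers of slab steps taken at the $p$ coordinates. These numbers sum to at most $m$, so at most $\binom{m+p}{p}$ leaves are reached. ∎

## Appendix B

### Triangular truncation

For a matrix $G$ with singular values $s_i$, write $\|G\|_q=(\sum_i s_i^q)^{1/q}$. Also write $\langle G,G'\rangle=\sum_{i,j}G_{ij}G'_{ij}$. Given real labels $a_i$ for the rows and $b_j$ for the columns, define the truncation
$$(\mathcal TG)_{ij}=G_{ij}1\{b_j\le a_i\}.$$
Let $\kappa_q$ be the supremum of its operator norm with respect to $\|\cdot\|_q$, over all sizes and labels. Sorting the labels together and padding with zeros turns $\mathcal T$ into ordinary triangular truncation. We use two published results.

- *Macaev's theorem* (Gohberg and Krein, 1970). For complex matrices, $\kappa_q<\infty$ when $1<q<\infty$, and $\kappa_*=\sup_{4/3\le q\le4}\kappa_q$ is finite.
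- *Uniform convexity* (Ball, Carlen and Lieb, 1994). For $1\le q\le2$,
$$\tfrac12\big(\|G+G'\|_q^2+\|G-G'\|_q^2\big)\ge\|G\|_q^2+(q-1)\|G'\|_q^2. \tag{6}$$

Interpolation gives $\log\kappa_q=O(2-q)$. To allow an arbitrary constant in $d=O(\log n)$, we need a bound of second order. The analytic step in its proof follows the commutator argument of Iwaniec and Sbordone (1994).

**Lemma 2.** *There is an absolute constant $C_2\ge1$ such that $\kappa_q\le\exp\{C_2(2-q)^2\}$ for $3/2\le q\le2$.*

*Proof.* Write $G=G_1+G_2$ with $G_1=\mathcal TG$. We may assume that $\|G_1\|_q=1$ and $b=\|G_2\|_q>0$.

For a matrix with singular value decomposition $\sum s_iu_iv_i^*$ and $s_i>0$, let the superscript $[z]$ denote $\sum s_i^zu_iv_i^*$. Let a bar denote entrywise conjugation. Consider the entire function
$$F(z)=\big\langle(\mathrm{id}-\mathcal T)\bar G_1^{[qz]},\ (G_2/b)^{[q(1-z)]}\big\rangle.$$
For $x=\operatorname{Re}z\in[1/4,3/4]$, the two matrix powers have norm one in $\|\cdot\|_{1/x}$ and $\|\cdot\|_{1/(1-x)}$, respectively. Hölder's inequality gives $|F|\le1+\kappa_*$ on this strip. Cauchy's estimate then gives $|F'|\le12(1+\kappa_*)$ on $[1/3,2/3]$.

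Since $\mathcal TG_1=G_1$ and $\mathcal TG_2=0$,
$$F(1/q)=0,\qquad F(1-1/q)=\langle\bar G_1^{[q-1]},G_2\rangle/b.$$
With $\delta=2-q$ and $C'=8(1+\kappa_*)$, it follows that
$$|\langle\bar G_1^{[q-1]},G_2\rangle|\le C'\delta b.$$
The matrix $\bar G_1^{[q-1]}$ has dual norm one, and its pairing with $G_1$ is one. Hence $\|G_1+tG_2\|_q\ge1-tC'\delta b$ for $t\ge0$.

By (6), the function $t\mapsto\|G_1+tG_2\|_q^2-(q-1)t^2b^2$ is convex. Its right derivative at zero is at least $-2C'\delta b$. Evaluating at $t=1$ gives
$$\|G\|_q^2\ge1-2C'\delta b+b^2/2\ge1-2C'^2\delta^2.$$
This proves the claim for $\delta\le1/(2C')$. For larger $\delta$, use $\kappa_q\le\kappa_*$ and increase $C_2$. ∎

### Approximation of orthant indicators

Fix $n$ points $x_1,\dots,x_n\in[0,1]^p$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

**Lemma 3.** *For $1<q\le2$ and $H\ge1$, there is an orthogonal projection $\Pi$ on $L_2(\mathbb P_n)$ such that*
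$$\operatorname{rank}\Pi\le D:=\min\{H,\ H^{q/2}\kappa_q^{2p}\},\qquad\sup_u\|\phi_u-\Pi\phi_u\|_n^2\le\zeta^2:=2H^{q/2-1}\kappa_q^{2p}.$$

*Proof.* The functions $\phi_u$ have at most $(n+1)^p$ distinct restrictions to the points. For a probability vector $\rho$ on these restrictions, let $\Gamma=\sum_u\rho_u\,\phi_u\otimes\phi_u$, with eigenvalues $t_i$. We have $\sum_i t_i\le1$.

The nonzero $t_i$ are the squared singular values of the matrix with entries $n^{-1/2}\phi_u(x_i)\rho_u^{1/2}$. That matrix is obtained from a rank-one matrix of norm one by $p$ truncations, one for each coordinate. Therefore
$$\sum_it_i^{q/2}\le\kappa_q^{2p}. \tag{7}$$

As in Kiefer and Wolfowitz (1960), choose $\rho$ to maximize $\log\det(\mathrm{id}+H\Gamma)$. At the maximum, each partial derivative is at most the $\rho$-average of the partial derivatives. Thus, for every $u$,
$$\langle\phi_u,(\mathrm{id}+H\Gamma)^{-1}\phi_u\rangle_n\le\sum_i\frac{t_i}{1+Ht_i}\le H^{q/2-1}\sum_it_i^{q/2}.$$
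Let $\Pi$ project onto the eigenvectors with $t_i\ge1/H$. The left side is at least $\|\phi_u-\Pi\phi_u\|_n^2/2$. The rank bound follows from (7) and $\sum_it_i\le1$. ∎

For binary covariates, a related dependence on $p$ is known from polynomial approximation of conjunctions (Kahn, Linial and Samorodnitsky, 1996). Lemma 3 does not depend on the number of values taken by each covariate.

## Appendix C

### Rate of convergence: proof of Proposition 1

Condition on the design, and take $\Pi,D,\zeta$ from Lemma 3. Let $\xi_1,\dots,\xi_n$ be independent, centered and bounded by one. The representation of $g$ as an integral of the functions $\phi_u$ gives
$$|\langle\xi,g\rangle_n|\le\alpha\|g\|_n+\beta\|g\|_v, \tag{8}$$
where $\alpha=\|\Pi\xi\|_n$ and $\beta=\max_u|\langle\xi,\phi_u-\Pi\phi_u\rangle_n|$. A variance calculation and Hoeffding's maximal inequality give
$$E\alpha^2\le D/n,\qquad E\beta\le C\zeta\sqrt{p\log n/n}.$$

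Let $g=\hat f-f_0$, so that $\|g\|_v\le2W$ by (3). Take $\xi_i=Y_i-f_0(X_i)$. Since $f_0$ agrees on the sample with a feasible function,
$$\|g\|_n^2\le2\langle\xi,g\rangle_n+1/n.$$
By (8), this implies $\|g\|_n^2\le4\alpha^2+8W\beta+2/n$.

To pass to the population norm, we use symmetrization with an offset (Liang, Rakhlin and Sridharan, 2015). Let $\mathbb P_n'$ be an independent copy of $\mathbb P_n$, and note that
$$\mathbb P_n'-2\mathbb P_n=\tfrac32(\mathbb P_n'-\mathbb P_n)-\tfrac12(\mathbb P_n'+\mathbb P_n).$$
Exchanging the two samples according to independent random signs $\sigma_i$ yields
$$E\big(\|g\|_{L_2(P_X)}^2-2\|g\|_n^2\big)\le E\sup_{\|h\|_v\le2W}\big\{3\langle\sigma,h^2\rangle_n-\|h\|_n^2\big\}.$$
By (1), $\|h^2\|_v\le4W^2$ and $\|h^2\|_n\le2W\|h\|_n$. Applying (8) with $\xi=\sigma$ bounds the supremum by $9W^2\alpha^2+12W^2\beta$. Altogether,
$$E\|\hat f-f_0\|_{L_2(P_X)}^2\le CW^2\Big(\frac Dn+\zeta\sqrt{\frac{p\log n}{n}}\Big). \tag{9}$$

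*Part 1.* Take $H=n^{1/3}$ and $q=2-\delta$, where $\delta=1/(24C_2K)$. Then $D\le n^{1/3}$. By Lemma 2,
$$\zeta^2\le2n^{-\delta/6+2C_2K\delta^2}=2n^{-\delta/12}.$$
Thus $\zeta\le\sqrt2\,n^{-2c_1/K}$, with $c_1=1/(1152C_2)$.

For $0<x\le1/2$ we have $\binom{m+p}{p}\le x^{-m}(1-x)^{-p}$. Hence
$$\log(W/M)\le\Big\{\frac{\log(2/x)}{\log R}+2xK\Big\}\log n.$$
Take $x=c_1/(8K^2)$. For a sufficiently large absolute constant $C_1$, the expression in braces is at most $c_1/(2K)$. So $W^2\le M^2n^{c_1/K}$, and (9) gives the stated rate.

The tree has at most $2n^2(2R)^p=n^{O(K^2\log K)}$ nodes. The Frank–Wolfe algorithm solves the least squares problem to accuracy $1/n$ in $O(nW^2)$ iterations (Jaggi, 2013). Each iteration costs $O(n|\mathcal D|)$ operations, which proves the bound on the running time.

*Part 2.* For fixed $R$ and $p=o(\log n)$, Lemma 1 and (3) give
$$|\mathcal D|\le n^{1+1/\log_2R+o(1)},\qquad W\le M4^m2^p\le n^{2/\log_2R+o(1)}.$$
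For fixed $q>1$ we have $\kappa_q^{2p}=n^{o(1)}$. With $H=n^{2/3}$, the bracket in (9) is at most
$$n^{q/3-1+o(1)}+n^{q/6-5/6+o(1)}.$$
Choose $q$ close to one and $R$ large. ∎

### Proof of Theorem 1

In Section 5.3, each subject is retained with probability at least $e^{-2M}/2$. Except with exponentially small probability, the number $n'$ retained is therefore at least $n/C$. For large $n$, this implies $d+2\le2K\log n'$. Given $n'$, the retained pairs are independent and identically distributed.

Put
$$e_n^2=\|\hat\lambda-\lambda\|^2+\|\hat\lambda^c-\lambda^c\|^2+\|\hat\pi-\pi\|^2,$$
with norms in $L_2(dt\otimes P_Z)$. Proposition 1 and the lower bound on the subdensity of $X$ give
$$Ee_n^2\le Cr_n,\qquad r_n=\sqrt{d\log n}\;n^{-1/2-c_0/K},\qquad c_0=c_1/2.$$

Condition on one half of the sample. For each $z$,
$$\hat S(1)-S(1)=\int_0^1\frac{S(t)\hat S(1)}{\hat S(t)}(\lambda-\hat\lambda)(t)\,dt.$$
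This gives the second-order remainder of Rytgaard et al. (2021):
$$E_PU(O;\hat\theta)-\Psi(P)=E_P\sum_a\pi^*(a\mid L)\int_0^1\Big(\frac{\pi S^c}{\hat\pi\hat S^c}-1\Big)\frac{S(t)\hat S(1)}{\hat S(t)}(\lambda-\hat\lambda)\,dt,$$
where the functions in the integral are evaluated at $(a,L)$.

All hazards, true or estimated, lie in $[0,M]$, and all treatment probabilities are at least $\eta$. The remainder is therefore bounded by $Ce_n^2$. The same bounds give $E_P\{U(O;\hat\theta)-U(O;\theta)\}^2\le Ce_n^2$. Averaging over the other half, and then exchanging the halves, we obtain
$$E|\hat\psi_n-\Psi(P)-\mathbb P_nD^*(P)|\le C\big(r_n+\sqrt{r_n/n}\big)\le Cr_n.$$
This is (2). The three consequences follow from (2) and the boundedness of $D^*$.

The fitted hazards are step functions of time with at most $n$ jumps. Thus each $U(O_i;\hat\theta)$ has a closed form, and the operation count follows from Proposition 1. ∎

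## Appendix D

### A family of randomized trials

Let $f$ be a function of $L$ with $\|f\|_v\le1/2$ and $Ef(L)=0$. Define $P_f$ by
$$\pi\equiv1/2,\qquad\lambda=1+f,\qquad\lambda^c=1-f.$$
Then $P_f\in\mathcal M_d$. The time $\tilde T$ is exponential with rate two and independent of $(L,A,\Delta)$, and
$$\frac{dP_f}{dP_0}=1+(2\Delta-1)f(L), \tag{10}$$
where $P_0$ corresponds to $f=0$. For every intervention $\pi^*$, Taylor's theorem gives
$$\Psi(P_0)-\Psi(P_f)=e^{-1}E(e^{-f}-1+f)\ge Ef^2/9. \tag{11}$$

### Proof of the lower bound in Theorem 2

Set
$$\rho=\frac{200k}{d}\le\frac13,\qquad j=\Big\lceil\frac{4\log(1/\varepsilon)}{\log(1/\rho)}\Big\rceil\le5k,\qquad r=\Big\lfloor\frac d{2j}\Big\rfloor\ge\frac d{4j}.$$
Let the covariates be independent and equal to one with probability $2^{-1/r}$. Label $2jr$ of them as $L_{b,i,s}$, with $b\le j$, $i\le r$ and $s\in\{-1,1\}$. For $\sigma\in\{-1,1\}^{j\times r}$, define
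$$g_\sigma=\prod_{b=1}^j\frac12\Big(\prod_{i=1}^rL_{b,i,\sigma_{bi}}-\prod_{i=1}^rL_{b,i,-\sigma_{bi}}\Big).$$
Then $Eg_\sigma=0$, and $\|g_\sigma\|_v\le1$ by (1).

Let $z_b=r^{-1}\sum_i\sigma_{bi}\sigma'_{bi}$. Counting distinct variables gives
$$E\prod_iL_{b,i,\sigma_{bi}}L_{b,i,\sigma'_{bi}}=2^{-3/2+z_b/2}.$$
The $b$th factors of $g_\sigma$ and $g_{\sigma'}$ therefore have inner product $2^{-5/2}(2^{z_b/2}-2^{-z_b/2})$. This function of $z_b$ is odd, convex on $[0,1]$, and equal to $1/8$ at one. Hence
$$Eg_\sigma^2=8^{-j},\qquad|Eg_\sigma g_{\sigma'}|\le8^{-j}\prod_b|z_b|\le8^{-j}\Big(\frac1j\sum_bz_b^2\Big)^{j/2}. \tag{12}$$

Let $\sigma,\sigma'$ be independent and uniform. The $z_b$ are independent averages of $r$ random signs, so $E\exp(rz_b^2/4)\le\sqrt2$. It follows that
$$\Pr\Big(\sum_bz_b^2>j\rho\Big)\le2^{j/2}e^{-rj\rho/4}\le e^{-10k}.$$
Outside this event, (12) gives $|Eg_\sigma g_{\sigma'}|\le\varepsilon^2/8$.

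We now use the average correlation argument of Feldman et al. (2017). For a query $h$, put $\bar h(L)=E_{P_0}\{(2\Delta-1)h(O)\mid L\}$. Let $\mathcal B$ be the set of $\sigma$ with $|E\bar hg_\sigma|>\varepsilon$, and let $\omega$ be its probability. Let $s_\sigma$ be the sign of $E\bar hg_\sigma$. Since $|\bar h|\le1$, the Cauchy–Schwarz inequality gives
$$\varepsilon^2\omega^2\le\big\|E_\sigma\{1_{\mathcal B}(\sigma)s_\sigma g_\sigma\}\big\|_{L_2}^2\le\varepsilon^2\omega^2/8+e^{-10k}/8.$$
As $\varepsilon\ge e^{-k}$, we obtain $\omega\le e^{-4k}$. By (10), the answer $E_{P_0}h$ is valid under $P_{g_\sigma/2}$ whenever $\sigma\notin\mathcal B$.

Under $P_0$, answer every query exactly. Under $P_{g_\sigma/2}$, give the answer for $P_0$ whenever it is valid. Fix the internal randomness of the algorithm, and apply a union bound to the queries it makes under $P_0$. The two runs have the same output except with probability at most $e^ke^{-4k}<0.05$ over $\sigma$.

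By (11) and (12), the two targets differ by at least $8^{-j}/36$. For any error bound below $8^{-j}/72$, the success probability under $P_0$ and the average success probability under $P_{g_\sigma/2}$ thus sum to at most $1.05<4/3$. Finally,
$$8^{-j}\ge\tfrac18\,\varepsilon^{9/\log(1/\rho)},$$
which proves (4). ∎

### Proof of Theorem 3

Statement 1 implies statement 2 by Theorem 1. Statement 2 implies statement 3 because $D^*$ is uniformly bounded.

Suppose that statement 3 holds with running time at most $n^{a_0}$, where $a_0\ge3$, and that $d_n/\log n$ is unbounded. Let $a=4a_0/\gamma$, and take the corresponding $b$ from Assumption 2. With $j=\lfloor\gamma\log n/3\rfloor$, there are infinitely many $n$ for which $d_n\ge j2^b$.

For such an $n$, take $n$ parity observations $(\xi,y)$ with dimension $bj$ and bias $\beta=3^{-j}/2$. Split each $\xi$ into $j$ blocks of length $b$. Let $L$ list all $2^b$ parities of each block, coded as zero or one and padded to length $d_n$. Set $\Delta=(1+y)/2$. Draw an independent fair treatment and an independent exponential time $\tilde T$ with rate two.

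Under the null hypothesis, these data have law $P_0$. Under the alternative, they have law $P_f$ with $f=\beta\prod_{i\in I}\xi_i$. This parity is a product of $j$ factors of the form $2L_i-1$, each of variation norm three. Thus $\|f\|_v\le1/2$, and both laws belong to $\mathcal M_d$.

By (11), the targets differ by at least $9^{-j}/36$, which exceeds $2n^{-\gamma}$ for large $n$. Comparing the estimate with $\Psi(P_0)=1-e^{-1}$ therefore solves the parity problem. For large $n$ the total cost is at most $2n^{a_0}\le3^{aj}$, and specifying $n$ and $d_n$ takes $O(j)$ bits. This contradicts Assumption 2. ∎

## Appendix E

### Interactions of limited order: proof of the upper bound in Theorem 2

Put
$$Q=d/k\ge600,\qquad\delta=Q^{-2},\qquad s=\frac{2k}{\log Q},\qquad j=\Big\lfloor\frac{\log(1/\varepsilon)}{12\log Q}\Big\rfloor.$$
If $j=0$, the bound (5) is trivial for a suitable $C$. Assume that $j\ge1$.

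For a set $I$ of covariates with means $\mu_i$, define
$$\Phi(z)=\prod_{i\in I}\{\mu_i+z(L_i-\mu_i)\},\qquad z\in\mathbb C.$$
Then $\Phi(1)=\prod_{i\in I}L_i$. By independence, for $|z|\le\sqrt2$,
$$E|\Phi(z)|^2\le\prod_{i\in I}\mu_i(2-\mu_i)\le1.$$

We extrapolate to $z=1$ from the nodes $z_l=l\delta/j$, $l=0,\dots,j$. The Lagrange weights $w_l$ satisfy
$$\sum_l|w_l|\le\frac{(2j/\delta)^j}{j!}\le(2e/\delta)^j\le Q^{3j}\le\varepsilon^{-1/4}.$$
Hermite's remainder formula reads
$$\Phi(1)-\sum_lw_l\Phi(z_l)=\frac1{2\pi i}\oint_{|z|=\sqrt2}\frac{\Phi(z)}{z-1}\prod_l\frac{1-z_l}{z-z_l}\,dz.$$
Its right side has $L_2$ norm at most $4(1.4)^{-j}$.

Let $J$ contain each element of $I$ independently with probability $z_l$. Then
$$\Phi(z_l)=E_J\prod_{i\in J}L_i\prod_{i\in I\setminus J}\mu_i.$$
Since $z_l\le\delta$,
$$\Pr(|J|>s)\le(ed\delta/s)^s\le Q^{-s/2}=e^{-k}\le\varepsilon.$$
We discard these large sets. It follows that $\prod_{i\in I}L_i$ is within $4(1.4)^{-j}+\varepsilon^{3/4}$ in $L_2$ of a combination of products of at most $s$ covariates. The coefficients have $L_1$ norm at most $\varepsilon^{-1/4}$.

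There are at most $(ed/s)^s\le e^{3k}$ such products. Multiply each by $1$ or $A$, and by $1\{t\ge l/\lceil1/\varepsilon\rceil\}$ for $l=0,\dots,\lceil1/\varepsilon\rceil$. This gives a basis of at most $e^{6k}$ functions, which does not depend on $P$. Rounding a time threshold to this grid costs at most $\varepsilon^{1/2}$ in $L_2$.

Integrating these approximations against $d\lambda$ shows that $\lambda$ is within $C(1.4^{-j}+\varepsilon^{1/2})$, in $L_2(dt\otimes P_Z)$, of a combination of basis functions whose coefficients have $L_1$ norm at most $W'=M\varepsilon^{-1/4}$.

Consider the criterion
$$E_P\Big[\int_0^11\{\tilde T\ge t\}f(t,Z)^2\,dt-2\int_0^1f(t,Z)\,N(dt)\Big].$$
Up to a constant, it equals $E\int_0^1SS^c(f-\lambda)^2\,dt$. It is a quadratic function of the basis coefficients, and its entries are expectations of functions bounded by one. At most $2e^{12k}$ queries determine it, uniformly on the $L_1$ ball of radius $W'$, to within
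$$(W'^2+2W')\varepsilon\le3M^2\varepsilon^{1/2}.$$

Minimize the resulting approximation over that ball, and truncate the minimizer to $[0,M]$. Since $SS^c\ge e^{-2M}$, this gives
$$\|\hat\lambda-\lambda\|\le C(1.4^{-j}+\varepsilon^{1/4})\le C\varepsilon^{1/(36\log Q)}.$$
One further query evaluates $1-E\sum_a\hat S(1\mid a,L)\pi^*(a\mid L)$. By positivity, the answer is within $C\|\hat\lambda-\lambda\|+\varepsilon$ of $\Psi(P)$. Fewer than $e^{14k}$ queries have been used. ∎
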